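# Rational Play in Algorithm Games by Counting Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Libgober (2021a) show that an algorithm which can fit only single-threshold strategies can still induce rational play against a strategic first mover. Their proof relies on weak learnability and an analysis of boosting with estimated labels. I prove the theorem by counting the votes in one explicit ensemble and applying Hoeffding's inequality. The same argument covers every dimension and every finite number of actions.

## 1. Introduction

How much machinery does it take to make threshold rules reply rationally? Cho and Libgober (2021a), henceforth CL, study a Sender who commits to a strategy and an algorithm that learns to reply from past play. The algorithm can optimize only over single-threshold strategies, but may combine them by a weighted vote. Their main result, Theorem 1, says that some such algorithm learns the rational reply and supports the rational outcome in equilibrium.

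CL first establish weak learnability by duality, compactness and separation. They then analyze one boosting algorithm for two actions and another for more. Finally, they follow the boosting weights while the estimated labels change.

All three steps can be dropped. Order the Sender's actions along a line. Wherever the desired reply changes, place one voter who changes his vote in the same way. Add constant voters so that the desired reply starts one vote ahead of its rivals, which are tied. Each change then hands this lead to the new desired reply. These voters are admissible in CL's sense, because *a strategy is a best fit on the set of points where it is right*. Since the vote reproduces any labels exactly, the only statistical task is to get the signs of finitely many sample means right.

Votes of this kind come from the theory of committees (Ablow and Kaylor (1965), Mazurov (1971)). My contribution is to show that they already meet CL's requirements, so that nothing needs to be boosted. Sections 6.1 and 6.2 contain the whole proof. The Appendix gives a short treatment of CL's second theorem, on noisy actions.

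## 2. Environment

The model and the definitions are those of CL.

### 2.1. Stage Games

A state $\theta$ is drawn from a prior $\pi$ with finite support. The Sender's strategy $\sigma\in\Sigma$ then generates an action $p$ in a compact set $\mathcal P\subset\mathbb R^n$. The Receiver sees $p$ and chooses $a$ from a finite set $A$, with $|A|\ge2$. The Sender earns $u(\theta,p,a)$ and the Receiver earns $v(\theta,p,a)$.

The *rational label* $y^R(\sigma,p)$ is an action maximizing $\mathbb E[v(\theta,p,a)\mid p]$. It is *strict* if it is the only maximizer at every $p$ of positive probability. The benchmark strategy $\sigma^R$ maximizes
$$U(\sigma)=\mathbb E\,u(\theta,p,y^R(\sigma,p))$$
over $\Sigma$. As in CL, a maximizer is taken to exist.

### 2.2. Algorithm Games

Nature selects $\pi$. The Sender observes it and commits to $\sigma$. Simultaneously, a designer who knows $v$ but not $\pi$ commits to an algorithm $\tau$, which maps histories to Receiver strategies.

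The pairs $(p_t,\theta_t)$ are then drawn IID. With $D_t$ denoting the first $t$ pairs, the Receiver plays $a_{t+1}=\tau(D_t)(p_{t+1})$. The Sender and the designer receive the long-run averages of $\mathbb E\,u(\theta_t,p_t,a_t)$ and $\mathbb E\,v(\theta_t,p_t,a_t)$. If a deviation leaves an average without a limit, I use the upper limit.

## 3. Algorithm Desiderata

### 3.1. PAC Learnability

**Definition 1.** *An algorithm achieves a PAC guarantee if, for every $\pi$, every $\sigma\in\Sigma$ and all $\epsilon,\delta>0$,*
$$\mathbb P_{D_t}\Big[\mathbb P_p\big[\tau(D_t)(p)\ne y^R(\sigma,p)\big]<\epsilon\Big]>1-\delta$$
*for all sufficiently large $t$.*

### 3.2. Computational Constraints

A *single-threshold strategy* plays $a_+$ if $\lambda\cdot p\ge\omega$ and $a_-$ otherwise, for some $\lambda\in\mathbb R^n$, $\omega\in\mathbb R$ and $a_+,a_-\in A$. The set $\mathcal H$ of these strategies includes the constants. For any label $y$ and distribution $d$, the algorithm can solve
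$$\max_{h\in\mathcal H}\ \sum_p d(p)\,\mathbf 1[h(p)=y(p)].\tag{3.1}$$

**Definition 2.** *A recursive ensemble algorithm using $\mathcal H$ takes a label $y$ and outputs a weighted vote*
$$p\mapsto\arg\max_{a\in A}\sum_{k=1}^K\alpha_k\mathbf 1[h_k(p)=a],\qquad\alpha_k\ge0,$$
*where*

- *each $h_k$ solves (3.1) for some distribution $d_k$, and*
- *for $k\ge2$, $d_k$ is determined by $y$, $h_{k-1}$, $\alpha_{k-1}$ and $d_{k-1}$.*

The input $y$ is the rational label when that is observed. Otherwise it is the empirical best reply, as in CL's Section 6.2. Ties between actions are broken by a fixed order on $A$.

## 4. Statements of the Main Results

I begin with observed labels, where the fit is exact.

**Lemma 1.** *There is a recursive ensemble algorithm using $\mathcal H$ that, given any nonempty finite $S\subset\mathbb R^n$ and any $y:S\to A$, outputs a vote equal to $y$ on $S$ after at most $|S|+|A|-1$ stages.*

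The main result is CL's Theorem 1, here for any finite $A$ and with an error bound.

**Theorem 1.** *Suppose that every $\sigma\in\Sigma$ has finite support and a strict rational label. Then some recursive ensemble algorithm $\hat\tau$ using $\mathcal H$ has the following properties.*

1. *It achieves a PAC guarantee. Indeed, given $\pi$ and $\sigma$, let $S$ be the set of Sender actions of positive probability. There is $\rho>0$ such that, for all $t\ge1$,*
$$\mathbb P\big[\hat\tau(D_t)(p)\ne y^R(\sigma,p)\text{ for some }p\in S\big]\le|S|\,|A|\,e^{-\rho t}.\tag{4.1}$$
2. *The pair $(\sigma^R,\hat\tau)$ is a Nash equilibrium of the algorithm game, with the same long-run payoffs as $(\sigma^R,y^R)$.*

The algorithm needs no knowledge of $S$ or $\rho$, and the supports need not have a common size bound.

For CL's second result, the Sender's action is implemented as $x=p+z$. The shock $z$ is independent of $(\theta,p)$ and has a continuous density $\phi$ supported in a closed ball. The compact set $X$ is the sum of $\mathcal P$ and that ball. Payoffs and histories now refer to $x$. A reply is *$\varepsilon$-optimal* at $x$ if its conditional expected payoff is within $\varepsilon$ of the best.

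I assume for this result that $v$ is bounded and that the functions $v(\theta,\cdot,a)$ are equicontinuous on $X$. This makes explicit the payoff regularity used in CL's Appendix C. It holds whenever there are finitely many states and $v$ is continuous.

**Theorem 2.** *Fix $\varepsilon,\beta>0$. There are a partition of $X$ into $M<\infty$ cells, a constant $\rho>0$ and an algorithm with the following properties.*

1. *The algorithm replies to $x$ by evaluating a recursive ensemble of $\mathcal H$ at a fixed point of the cell containing $x$.*
2. *For every $\pi$ and every $\sigma$, finitely supported or not, with probability at least $1-2M|A|e^{-\rho t}$ over $D_t$, the reply is $\varepsilon$-optimal on a set of $x$ of probability greater than $1-\beta$.*

## 5. Application: A Monopoly Market

The construction is easiest to see in a market of the kind studied by Rubinstein (1993). A low-quality good is worth 2 and is offered at price 1 or 3. A high-quality good is worth 6 and is offered at price 5. A rational buyer accepts at 1 and 5 and refuses at 3, which no single threshold can do. Consider four voters.

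| Voter | Weight | Prices at which it is right |
|---|---|---|
| Buy if and only if $p<3$ | 1 | $\{1,3\}$ |
| Buy if and only if $p\ge5$ | 1 | $\{3,5\}$ |
| Always buy | 3 | $\{1,5\}$ |
| Never buy | 2 | $\{3\}$ |

At each price the rational reply wins by four votes to three. Each voter solves (3.1) when $d$ is uniform on the set in its row. The four sets differ, so the current distribution tells the algorithm which row comes next. These are the three steps of the general argument.

## 6. Proofs of the Main Results

### 6.1. The Algorithm with Observed Labels (Lemma 1)

*Step 1: A vote with the right winner.* Finitely many hyperplanes do not cover $\mathbb R^n$, so some $\lambda$ gives distinct values $\lambda\cdot p$ on $S$. Choose one by a fixed rule. List $S$ as $q_1,\dots,q_m$ in increasing order of these values, and write $y_i=y(q_i)$. Use two kinds of voters from $\mathcal H$.

- For each $i<m$ with $y_i\ne y_{i+1}$, a *switch voter* plays $y_i$ if $\lambda\cdot p<\lambda\cdot q_{i+1}$ and $y_{i+1}$ otherwise. Its weight is 1.
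- For each $a\in y(S)$, a *constant voter* plays $a$. Its weight is $m+\mathbf 1[a=y_1]-c_a$, where $c_a<m$ is the number of switch voters playing $a$ at $q_1$.

List the voters in a fixed order as $g_1,\dots,g_K$, with weights $\alpha_k>0$. Then $K\le m+|A|-1$, and
$$\sum_k\alpha_k\mathbf 1[g_k(q_i)=a]=m+\mathbf 1[a=y_i]\qquad\text{for all }i\text{ and all }a\in y(S).\tag{6.1}$$
For $i=1$, this is how the weights were chosen. From $q_i$ to $q_{i+1}$, no vote changes if $y_i=y_{i+1}$. Otherwise exactly one unit moves from $y_i$ to $y_{i+1}$. So (6.1) follows by induction. Actions outside $y(S)$ get no votes, and hence $y_i$ is the unique winner at $q_i$.

*Step 2: Each voter is a best fit.* Let $d_k$ be uniform on the nonempty set
$$C_k=\{p\in S:g_k(p)=y(p)\}.$$
Under $d_k$, the voter $g_k$ attains the largest possible value in (3.1), namely 1. Take $h_k=g_k$.

When $|A|=2$, any other solution serves equally well. It too must be right on all of $C_k$, so using it can only move votes on $S$ from the wrong action to the right one.

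*Step 3: The algorithm is recursive.* The sets $C_k$ are distinct. The switch voter at $i$ is the only voter that is right at both $q_i$ and $q_{i+1}$, and different constant voters are right on disjoint sets. Thus $y$ determines a list $d_1,\dots,d_K$ without repetitions. The rule "take the next entry" makes $d_k$ a function of $y$ and $d_{k-1}$. ∎

### 6.2. Inferring the Labels (Theorem 1)

I use one outside result, the inequality of Hoeffding (1963). For $r>0$, the average of $t$ IID variables in $[-B,B]$ falls at least $r$ below its mean with probability at most $e^{-tr^2/(2B^2)}$. The same bound holds for deviations above the mean.

*The algorithm.* Give each $p$ observed in $D_t$ the label
$$\hat y_t(p)=\arg\max_{a\in A}\sum_{s\le t:\ p_s=p}v(\theta_s,p,a).$$
Let $\hat\tau(D_t)$ be the vote that Lemma 1 produces from $\hat y_t$. Before any data arrive, play a constant.

*Part 1.* Fix $\pi$ and $\sigma$. For $p\in S$ and $a\ne y^R(\sigma,p)$, put
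$$Z_s^{p,a}=\mathbf 1[p_s=p]\,\big(v(\theta_s,p,y^R(\sigma,p))-v(\theta_s,p,a)\big).$$
These variables are IID in $s$, and strictness makes their means positive. Since all supports are finite, there are $\Delta,B>0$ such that every mean is at least $\Delta$ and every $|Z_s^{p,a}|$ is at most $B$.

Suppose all the sums $\sum_{s\le t}Z_s^{p,a}$ are positive. Then every $p\in S$ has been observed, and
$$\hat\tau(D_t)(p)=\hat y_t(p)=y^R(\sigma,p).$$
By Hoeffding's inequality, each sum is nonpositive with probability at most $e^{-\rho t}$, where $\rho=\Delta^2/(2B^2)$. A union bound gives (4.1), and hence the PAC guarantee.

*Part 2.* Stage payoffs take finitely many values under each $\sigma$. By (4.1), both players' expected stage payoffs under $(\sigma,\hat\tau)$ therefore converge to those under $(\sigma,y^R)$, and so do their averages. The Sender thus earns $U(\sigma)$ from each $\sigma\in\Sigma$, which makes $\sigma^R$ a best response.

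Since $D_t$ is independent of $(p_{t+1},\theta_{t+1})$, no algorithm earns more in expectation in any period than
$$\mathbb E\Big[\max_a\mathbb E[v(\theta,p,a)\mid p]\Big].$$
This is the rational payoff, which $\hat\tau$ attains in the long run under every $\pi$. So $\hat\tau$ is a best response too. ∎

### 6.3. Dropping Finite Support (Theorem 2)

Give each cell of a fine partition its empirical best reply, and apply Lemma 1 to one point per cell. The analysis bounds the *expected* loss. The density of $x$ then cancels from Bayes' rule, so regions of low density need no separate treatment. See Appendix A.

## 7. Conclusion

### 7.1. Literature

The model, both theorems and the use of empirical best replies are due to CL. The Sender's half of Part 2 is the argument of their Proposition 4. I know of no proof of Theorem 1 outside their paper and its earlier version.

Their route can be shortened with known results. Mannor and Meir (2002) and Alon, Gonen, Hazan, and Moran (2023) treat weak learnability of linear classifiers for two labels. One could also hold the estimated labels fixed while boosting. Such a proof still needs weak learnability and the convergence theorem for AdaBoost (Schapire and Freund (2012)). For more actions it needs a multiclass theory as well, such as that of Mukherjee and Schapire (2013) or Cho and Libgober (2021b). Here the induction in (6.1) takes the place of weak learnability, and Steps 2 and 3 take the place of the convergence theorems.

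The closest antecedent of Lemma 1 is the theory of committees. That a majority of linear classifiers can fit any two-valued label on a finite set goes back to Ablow and Kaylor (1965) and Mazurov (1971); see also Khachay and Poberii (2009). Step 1 is an elementary many-action version of the familiar construction along a line. The remark in Step 2, that a member may be replaced by one who is right on a larger set, underlies that literature's use of maximal consistent subsystems (see Kobylkin (2008)). Khachay (2015) uses multiplicative weights to find small committees. I go the other way and use a committee to avoid boosting.

Karbasi and Larsen (2023) also choose all distributions in advance, for a general weak learner and with exponentially many calls. Appendix A adapts the standard $L^1$ analysis of histogram rules (Devroye, Györfi, and Lugosi (1996)).

### 7.2. Discussion of Model Assumptions

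**Ties among Best Fits.** Definition 2 permits any solution of (3.1), and with two actions the choice is immaterial. With more actions, Step 2 selects $g_k$. A designer who cannot control the solver's tie-breaking can instead call it with label $g_k$ and the uniform distribution on $S$, since CL allow arbitrary labels in (3.1). Every solution then equals $g_k$ on $S$, and $h_{k-1}$ identifies the stage. CL's own many-action algorithm also changes the objective at each stage, to a more general cost-sensitive one (their Appendix B.2).

**Efficiency.** By (4.1), any $t>\rho^{-1}\log(|S||A|/\delta)$ suffices in Definition 1, whatever $\epsilon$ is. Summing (4.1) bounds the probability of any error from date $T$ onward by $|S||A|e^{-\rho T}/(1-e^{-\rho})$. The vote must be rebuilt only when $\hat y_t$ changes, which almost surely happens finitely often.

Each rebuilding takes polynomially many arithmetic operations. In particular, one may take $\lambda=(1,j,\dots,j^{n-1})$ for the least positive integer $j$ that works. Each pair of points excludes at most $n-1$ values of $j$.

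**The Exponent.** The constant $\rho$ in (4.1) depends on $\pi$ and $\sigma$, as CL's Section 3.1 allows. Their Proposition 6 writes the exponent as a function of the support size, but no algorithm has an exponent that is uniform over priors. Take one Sender action, two states, $v=\mathbf 1[a=\theta]$, and the two priors $\frac12\pm\gamma$, where $0<\gamma<\frac12$. Each of the $2^t$ histories has probability at least $(\frac12-\gamma)^t$ under both priors, and any reply is wrong under one of them. The two error probabilities therefore sum to at least $(1-2\gamma)^t$, and $\gamma$ can be arbitrarily small.

### 7.3. Final Remarks

Theorem 1 asserts that a suitable algorithm exists, and the one given here differs from CL's. Boosting remains useful for baseline classes of unknown structure, or when (3.1) can be solved only roughly. With single thresholds and exact fitting, it is enough to have one voter for each change of reply and one for each action.

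## A. Proof of Theorem 2

Let $|v|\le V$ with $V>0$, put $\kappa=\varepsilon\beta/4$, and write $\mu$ for Lebesgue measure. For fixed $\xi\in X$, define
$$f(\xi)=\mathbb E\,\phi(\xi-p),\qquad F_a(\xi)=\mathbb E\big[v(\theta,\xi,a)\,\phi(\xi-p)\big].$$
Then $f$ is the density of $x$, and $\mathbb E[v(\theta,x,a)\mid x]=F_a(x)/f(x)$ almost surely. Also $F_a=0$ wherever $f=0$. If a strategy $r$ falls short of the best conditional payoff by $L(x)\ge0$, it follows that
$$\mathbb E\,L(x)=\int_X\Big(\max_bF_b(\xi)-F_{r(\xi)}(\xi)\Big)\,d\xi.\tag{A.1}$$

*The partition.* The functions $\xi\mapsto v(\theta,\xi,a)\phi(\xi-p)$ have a common modulus of continuity on $X$, and each $F_a$ inherits it. So there is a partition into nonempty Borel cells $X_1,\dots,X_M$, independent of $\pi$ and $\sigma$, such that each $F_a$ varies by at most $\kappa/\mu(X)$ within a cell. Put
$$W_{j,a}=\int_{X_j}F_a=\mathbb E\big[\mathbf 1[x\in X_j]\,v(\theta,x,a)\big].$$
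An action that maximizes $F_b$ at one point of $X_j$ is within $2\kappa/\mu(X)$ of the maximum throughout $X_j$. Hence
$$\int_{X_j}\max_bF_b\le\max_bW_{j,b}+2\kappa\,\frac{\mu(X_j)}{\mu(X)}.\tag{A.2}$$

*The algorithm.* Let
$$\hat W_{j,a}=\frac1t\sum_{s\le t}\mathbf 1[x_s\in X_j]\,v(\theta_s,x_s,a),$$
and let $a(j)$ maximize $\hat W_{j,a}$. Fix one point in each $X_j$, label it $a(j)$, and apply Lemma 1. Evaluating the vote at these points gives the strategy $r$ equal to $a(j)$ on $X_j$.

*The guarantee.* Put $\rho=\kappa^2/(2V^2M^2)$. By Hoeffding's inequality, with probability at least $1-2M|A|e^{-\rho t}$ we have $|\hat W_{j,a}-W_{j,a}|\le\kappa/M$ for all $j$ and $a$. On that event,
$$\max_bW_{j,b}\le W_{j,a(j)}+2\kappa/M.$$
Combine this with (A.2) and sum over $j$. By (A.1), $\mathbb E\,L(x)\le4\kappa=\varepsilon\beta$. Markov's inequality, which is strict for the event $L(x)>\varepsilon$ whenever that event has positive probability, gives $\mathbb P[L(x)>\varepsilon]<\beta$. ∎
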